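# Nearly Linear Width Suffices for Gradient Training of Deep ReLU Networks on Separated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods can fit $n$ separated examples with a Gaussian-initialized deep ReLU network whose output layer is fixed. The best known bounds on the width, however, are of order $n^8$ for gradient descent and $n^{17}$ for stochastic gradient descent (SGD). We prove that width $\tilde O(n)$, times a polynomial in the depth and the inverse separation, is enough. The result covers gradient flow, small-step (stochastic) gradient descent, and SGD with momentum, the last with explicit iteration bounds. Zero loss is reached for the square loss when the input layer has a smaller step size. It is also reached with equal step sizes when the square loss is steepened on very large residuals. With neither change, nearly linear width gives any fixed mean absolute error. The main tool is an approximate right inverse of the network Jacobian that stays valid on a ball whose radius depends on $n$ only through logarithms.

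## 1 Introduction

Deep networks trained by gradient methods can fit even random labels (Zhang et al., 2017). How wide must a network be for this to be guaranteed? For deep ReLU networks and arbitrary separated data, Allen-Zhu et al. (2019) proved that width $\tilde\Omega(kn^{24}L^{12}\phi^{-8})$ suffices. Here $n$ is the sample size, $L$ the depth, $k$ the output dimension and $\phi$ the separation. Zou and Gu (2019) lowered the exponent of $n$ to $8$ for gradient descent (GD) and to $17$ for SGD, and asked whether it can be lowered further.

Smaller exponents are known in other models:

- Nguyen (2021) obtained $n^3$ for random inputs and fixed depth, by training an output layer of reduced variance. He obtained linear width for a specially scaled initialization.
- Noy et al. (2021) obtained $n^2$ for a surrogate network with frozen activation patterns.
- Bombari et al. (2022) reached a nearly optimal parameter count for smooth activations, random inputs and a designed initialization.
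- Oymak and Soltanolkotabi (2020) and Polaczyk and Cyranka (2022) treated networks with one hidden layer.

We keep the ReLU network, the Gaussian initialization and the worst-case data of Zou and Gu (2019), and reduce the exponent of $n$ to one. Our contributions are the following.

- Gradient flow and small-step GD and SGD drive the loss to zero at width $\tilde\Omega(knL^9\phi^{-7})$. This holds for the square loss when the input layer is trained slowly, or is fixed as in Allen-Zhu et al. (2019). It also holds with equal step sizes for a loss that agrees with the square loss except on very large residuals.
- SGD with momentum converges at the same width for every batch size. With a randomized look-ahead, the iteration count is polynomial in all parameters. With classical heavy-ball momentum, it is polynomial at each fixed depth.
- We prove a gradient lower bound on a ball of radius $\tilde\Omega(\phi^{3/2}L^{-4})$. The corresponding radius in Zou and Gu (2019) carries a factor $n^{-3}$.

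Two cases are only partly settled. For the exact square loss with equal step sizes, we prove mean absolute error $\epsilon$ at width $\tilde O(n/\epsilon^2)$, not exact interpolation. Without momentum, we do not quantify the admissible step size.

**Table 1.** Sufficient widths for deep ReLU networks, up to logarithms.

| | Width | Algorithm | Setting |
|---|---|---|---|
| Allen-Zhu et al. (2019) | $kn^{24}L^{12}\phi^{-8}$ | GD | input layer fixed |
| Zou and Gu (2019) | $kn^{8}L^{12}\phi^{-4}$ | GD | all hidden layers trained |
| Zou and Gu (2019) | $kn^{17}L^{12}B^{-4}\phi^{-8}$ | SGD, batch size $B$ | all hidden layers trained |
| Nguyen (2021) | $n^3$ | GD | random data, fixed $L$, rescaled output layer |
| Noy et al. (2021) | $kn^2L$ | GD | frozen activation patterns |
| **This paper** | $knL^{9}\phi^{-7}$ | flow, small-step (S)GD, momentum SGD | Setting I or II of Section 2 |

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or a tuple of matrices. The pseudoinverse of $A$ is $A^+$, and its least singular value is $\sigma_{\min}(A)$. The letters $c,C$ denote positive absolute constants that may change between lines. The failure probability is $\delta\in(0,1/2)$, the width is $m$, and $\iota=\log(m/\delta)$. The symbols $\tilde O,\tilde\Omega$ hide powers of $\iota$.

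## 2 Problem setup and algorithms

Let $n\ge2$ and $L\ge2$. On the example $(x_i,y_i)\in\mathbb R^d\times\mathbb R^k$ the network computes
$$h_{0,i}=x_i,\qquad z_{l,i}=W_lh_{l-1,i},\qquad h_{l,i}=\sigma(z_{l,i}),\qquad f_i(W)=Vh_{L,i},$$
where $\sigma(t)=\max\{t,0\}$ and every hidden layer has width $m$. The entries of $W_l^{(0)}$ are $N(0,2/m)$ and those of $V$ are $N(0,1/k)$, all independent. The matrix $V$ is not trained. Let $X=[x_1,\dots,x_n]$.

For $K\in[1,\infty]$, the training loss is
$$\mathcal L(W)=\frac1n\sum_{i=1}^n\rho_K(\|f_i(W)-y_i\|),\qquad 
\rho_K(t)=\begin{cases}t^2/2,&t\le 2K,\\ 2K^2e^{t/K-2},&t>2K.\end{cases}$$
The case $K=\infty$ is the square loss. We always have $\rho_K(t)\ge t^2/2$, so a bound on $\mathcal L$ also bounds the square loss. Moreover,
$$\rho_K'=\max\{\sqrt{2\rho_K},\ \rho_K/K\}.\tag{1}$$

We consider two settings.

- **Setting I.** All layers share one step size, and $C\sqrt{\log(n/\delta)}\le K<\infty$. Put $\bar K=K$ and $\kappa=n$.
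- **Setting II.** $K=\infty$, and the step size of $W_1$ is multiplied by some $\zeta\in[0,\|X\|^{-2}]$. Any $\zeta\le1/n$ qualifies. Put $\bar K=\kappa=1$.

In Setting II we write $W_1=W_1^{(0)}+\sqrt\zeta\,\widetilde W_1$ and use $\widetilde W_1$ as the variable, so that all step sizes are again equal. Distances and gradients refer to this variable, except in Lemma 4.1 and its proof.

The *gates* $D_{l,i}$ are the diagonal matrices with entries $\sigma'((z_{l,i})_j)$. Any value in $[0,1]$ is admissible where a pre-activation vanishes. Let $J_i(W)$ be the Jacobian of $f_i$ computed from admissible gates, and let $u_i(W)$ be the gradient of $\rho_K(\|\cdot-y_i\|)$ at $f_i(W)$. Let $\mathcal G(W)$ be the convex hull of the vectors $\frac1n\sum_iJ_i(W)^\top u_i(W)$ over all admissible gates.

A *gradient flow* is an absolutely continuous curve starting at $W^{(0)}$ with $\dot W\in-\mathcal G(W)$ almost everywhere. Along any absolutely continuous curve, for almost every time and all admissible gates,
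$$\dot f_i=J_i(W)\dot W.\tag{2}$$
This follows layer by layer, since an absolutely continuous function has zero derivative almost everywhere on its zero set (compare Bolte and Pauwels, 2021).

**Algorithm 1** (SGD with momentum; $\sigma'(0)=0$). Start from $W^{(0)}$ and $P^{(0)}=0$. At step $t$, draw a uniform subset $S_t\subset[n]$ of size $B$ and set
$$Y^{(t)}=W^{(t)}+s_t\beta P^{(t)},\qquad g^{(t)}=\frac1B\sum_{i\in S_t}J_i(Y^{(t)})^\top u_i(Y^{(t)}),$$
$$P^{(t+1)}=\beta P^{(t)}-\eta g^{(t)},\qquad W^{(t+1)}=W^{(t)}+P^{(t+1)}.$$

The choice $\beta=0$ gives SGD, or GD when $B=n$. The choice $s_t=0$ is the *heavy-ball* method, and $s_t=1$ is Nesterov's method. *Random look-ahead* means that the $s_t$ are independent and uniform on $[0,1]$.

## 3 Main theory

The data are deterministic and satisfy two assumptions.

**Assumption 3.1.** $\|x_i\|=1$ and $\|y_i\|\le1$ for all $i$.

**Assumption 3.2.** For some $\phi\in(0,1]$, we have $\|x_i\pm x_j\|\ge\phi$ whenever $i\ne j$.

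Zou and Gu (2019) require $\|x_i-x_j\|\ge\phi$ and a common last coordinate $\mu>0$. This implies Assumption 3.2 with $\min\{\phi,2\mu,1\}$ in place of $\phi$.

### 3.1 Training deep ReLU networks with gradient flow and GD

**Theorem 3.3.** Consider Setting I or II under Assumptions 3.1 and 3.2, and let
$$m\ge C\bar K^2\,kn\,L^9\phi^{-7}\iota^{10}.\tag{3}$$
With probability at least $1-\delta$, simultaneously for all labels, every gradient flow converges to a point of zero loss, and
$$\mathcal L(W(t))\le\exp\Big(-\frac{c\,m\phi^4\,t}{\kappa kn\iota^2}\Big)\mathcal L(W^{(0)}).\tag{4}$$

**Corollary 3.4.** On the same event, fix $0<\epsilon<\mathcal L(W^{(0)})$, and let $t_\epsilon$ be the time at which the right side of (4) equals $\epsilon/2$. For all sufficiently small $\eta$, GD reaches loss at most $\epsilon$ within $\lceil t_\epsilon/\eta\rceil$ steps. SGD does so with probability tending to one as $\eta\to0$.

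**Remark 3.5.** With the smallest allowed $K$, condition (3) reads $m=\tilde\Omega(knL^9\phi^{-7})$. The exponents of $n$ and $L$ in Zou and Gu (2019) are $8$ and $12$. Our exponent of $1/\phi$ is larger, but up to logarithms our bound is smaller whenever $\phi\ge n^{-7/3}$. Setting II with $\zeta=0$ is the network and loss of Allen-Zhu et al. (2019), where the exponent of $n$ was $24$.

The next result changes neither the loss nor the step sizes.

**Theorem 3.6.** Let $K=\infty$, let all layers share one step size, and let Assumptions 3.1 and 3.2 hold. Let $\epsilon\in(0,1]$ and assume (3) with $\bar K=1/\epsilon$. With probability at least $1-\delta$, every gradient flow reaches a point with
$$\frac1n\sum_i\|f_i-y_i\|\le\epsilon$$
by time $\tilde O(kn/(m\phi^4\epsilon^2))$.

For example, nearly linear width suffices to classify 99% of the sample correctly under any $\pm1$ labeling.

### 3.2 Extension to SGD with momentum

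**Theorem 3.7.** Consider Setting I or II under Assumptions 3.1 and 3.2. Assume (3) with its right side multiplied by $\delta^{-2}$. Run Algorithm 1 with any $B\in[n]$ and
$$\beta=1-\frac1M,\qquad \eta=\frac{c\,kB\delta}{LmnM^2\iota}.$$
Then $\mathcal L(W^{(T)})\le\epsilon$ with probability at least $1-\delta$ in each of the following cases.

(a) Random look-ahead, with $M=\lceil Cn^2L\iota^2/(B\phi^4)\rceil$ and
$$T=\tilde O\Big(\frac{\kappa n^4L^2}{B^2\phi^8\delta}\log\frac2\epsilon\Big).$$

(b) The heavy-ball method, with $M=\lceil m^{CL}\rceil$ and $T=m^{O(L)}\log(2/\epsilon)$.

Here $\epsilon\in(0,1)$ is arbitrary, and $m,\eta,\beta$ do not depend on it.

**Remark 3.8.** For $B=1$, Zou and Gu (2019) need width of order $n^{17}$ and about $n^5$ steps of plain SGD. Part (a) needs width of order $n$, with $n^5$ steps in Setting I and $n^4$ in Setting II. Its momentum parameter is much closer to one than is usual in practice.

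## 4 Proof sketch of the main theory

This section states the two main ideas and proves Theorem 3.3. The appendices contain all remaining proofs.

### 4.1 Overview of the technical contributions

We use the constants
$$\tau=\frac{c\,\phi^{3/2}}{L^4\iota^3},\quad R=\frac{\tau}{\sqrt L},\quad G=C\sqrt{\frac{Lm}k},\quad \alpha=\frac{C\iota}{\phi^2}\sqrt{\frac km},\quad\gamma=\frac1{4\alpha\sqrt n}.$$

**A stable right inverse of the Jacobian.** Near initialization each $J_i$ changes by a small relative amount. Adding these errors over the sample costs a factor $\sqrt n$, which is why earlier radii shrink polynomially in $n$.

We avoid this sum by using the product form of the gradient of one layer. The forward vectors of the sample have a dual basis, and so do the backward vectors. Pairing the two bases gives a weight direction that changes the outputs by prescribed amounts $a_1,\dots,a_n$. Its *spectral* norm is controlled by $\max_i\|a_i\|$. Its effect on one example therefore depends only on how much that example's own forward and backward vectors have moved.

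**Lemma 4.1 (Right inverse).** Let $m\ge CknL^2\phi^{-4}\iota^4$. With probability at least $1-\delta/4$, we have $\max_i\|f_i(W^{(0)})\|\le C\sqrt{\log(n/\delta)}$, and there is a linear map $\Xi$ from $(\mathbb R^k)^n$ to second-layer weight directions with
$$\|\Xi a\|_F^2\le\alpha^2\sum_j\|a_j\|^2$$
and the following property. If $\sum_l\|W_l-W_l^{(0)}\|\le\tau$, then for all $i$, all $a$, all directions $\Delta$ and all admissible gates, $\|J_i(W)\Delta\|\le G\|\Delta\|_F$ and
$$\|J_i(W)\Xi a-a_i\|\le\frac{\|a_i\|}4+\frac{\|(W_1-W_1^{(0)})x_i\|}{4\tau}\max_j\|a_j\|.\tag{5}$$

From now on we work on this event. Let $\mathcal B$ be the Frobenius ball of radius $R$ around the initialization. By Cauchy–Schwarz it lies in the region of Lemma 4.1, and by (2) each $f_i$ is $G$-Lipschitz on it. Define
$$N(u)=\frac1n\sum_i\|u_i\|\ \text{ in Setting I},\qquad N(u)=\Big(\frac1n\sum_i\|u_i\|^2\Big)^{1/2}\text{ in Setting II},$$
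and put $q(W)=N(u(W))$.

**Lemma 4.2 (Gradient lower bound).** For each $W\in\mathcal B$ there is a direction $\xi$ with $\|\xi\|_F\le1$ such that
$$\langle g,\xi\rangle\ge\gamma\, q(W)$$
whenever $W'\in\mathcal B$, $N(u(W')-u(W))\le q(W)/8$ and $g\in\mathcal G(W')$. The statement for Setting I also holds when $K=\infty$.

**A descent inequality without smoothness.** At nearly linear width, the semi-smoothness bound used in earlier work is too weak to show that a step decreases the loss. With momentum we replace it by an energy inequality.

For random look-ahead, this inequality rests on the random interpolation identity used by Cutkosky et al. (2023); see also Zhang and Cutkosky (2024). For the heavy-ball method we use a different observation. A pre-activation must reverse its velocity between two consecutive crossings of zero. The total linearization error is therefore controlled by the variation of the velocity.

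**Lemma 4.3 (Total linearization error).** Let $Z_0,Z_1,\dots$ be a finite sequence in $\mathcal B$ with increments $\Delta_t=Z_{t+1}-Z_t$ and $\sum_t\|\Delta_t\|_F\le1$. Put
$$\mathcal V=\max_t\|\Delta_t\|_F+\sum_t\|\Delta_{t+1}-\Delta_t\|_F.$$
Then, with $\sigma'(0)=0$, for every $i$,
$$\sum_t\|f_i(Z_{t+1})-f_i(Z_t)-J_i(Z_t)\Delta_t\|\le m^{CL}\,\mathcal V.$$

### 4.2 Proof of Theorem 3.3

**Step (i): Comparing the gradient with the loss.** Define
$$Q(x)=\max\{\sqrt{2x/n},\,x/K\}\ \text{ in Setting I},\qquad Q(x)=\sqrt{2x}\ \text{ in Setting II}.$$
Then $q(W)\ge Q(\mathcal L(W))$. In Setting II this is an equality. In Setting I it follows from (1) and the subadditivity of $x\mapsto\max\{\sqrt{2x},x/K\}$. In both settings $Q$ is increasing and subadditive, and $Q(x)^2\ge2x/\kappa$.

The function $\Psi(x)=\int_0^x dy/Q(y)$ is increasing and concave. It equals $\rho_K^{-1}(nx)$ in Setting I, by (1), and $\sqrt{2x}$ in Setting II. Lemma 4.1 gives
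$$\mathcal L(W^{(0)})\le C\iota,\qquad \Psi(\mathcal L(W^{(0)}))\le C\bar K\iota.\tag{6}$$

**Step (ii): Convergence inside $\mathcal B$.** By (2), $\dot{\mathcal L}=-\|\dot W\|_F^2$. While the flow is in $\mathcal B$, Lemma 4.2 gives $\|\dot W\|_F\ge\gamma Q(\mathcal L)$. Hence $\dot{\mathcal L}\le-2\gamma^2\mathcal L/\kappa$, which yields (4).

**Step (iii): The flow stays in $\mathcal B$.** We use a Łojasiewicz-type length bound, as Zou and Gu (2019) do. While $\mathcal L>0$,
$$\frac d{dt}\Psi(\mathcal L)=-\frac{\|\dot W\|_F^2}{Q(\mathcal L)}\le-\gamma\|\dot W\|_F,$$
and the flow stops if $\mathcal L=0$. By (6) and (3), its length up to any exit from $\mathcal B$ is at most
$$\frac{C\bar K\iota}\gamma\le\frac{C\bar K\iota^2}{\phi^2}\sqrt{\frac{kn}m}\le\frac R2.\tag{7}$$
So the flow never exits. It has finite length and therefore converges, and by (4) the limit has zero loss. ∎

## 5 Conclusions and future work

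Nearly linear width suffices to train a Gaussian-initialized deep ReLU network on arbitrary separated data in both of our settings. Three questions remain:

1. Does the square loss with equal step sizes reach zero at this width?
2. Does GD without momentum admit a polynomial step size there?
3. Is linear width necessary for training?

Our dual bases need $m\ge nk$, whereas width $O(\sqrt n)$ suffices to represent $n$ scalar labels (Yun et al., 2019). We prove no matching lower bound.

## Appendix A. Proof of the main theory

### A.1 Proof of Corollary 3.4

Suppose GD fails along a sequence $\eta\to0$. Interpolate the iterates linearly, with time $\eta$ per step, and stop at time $t_\epsilon$ or on reaching the boundary of $\mathcal B$. These paths are uniformly Lipschitz. Along a subsequence, the paths converge uniformly, their derivatives converge weakly, and their stopping times converge.

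The map $\mathcal G$ is locally bounded, has closed graph and has convex values. By Mazur's lemma, the limit is therefore a gradient flow up to the limiting time. This is the standard convergence theorem for differential inclusions (Aubin and Cellina, 1984), and it also shows that flows exist.

By (7), the limit stays within distance $R/2$ of the initialization. So it runs until time $t_\epsilon$, when its loss is at most $\epsilon/2$. This contradicts uniform convergence.

For SGD, the accumulated sampling error up to the stopping time is a martingale with second moment $O(\eta)$. Its supremum tends to zero in probability by Doob's inequality. The argument above applies to any sequence of realizations along which this supremum tends to zero. ∎

### A.2 Proof of Theorem 3.6

Apply Lemma 4.2 with the norm of Setting I and $K=\infty$, so that $q$ is the mean absolute error. While $q>\epsilon$ and $W\in\mathcal B$,
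$$-\dot{\mathcal L}=\|\dot W\|_F^2\ge\gamma\epsilon\|\dot W\|_F\ge\gamma^2\epsilon^2 .$$
This phase has length at most $C\iota/(\gamma\epsilon)\le R/2$ and duration at most $C\iota/(\gamma\epsilon)^2$. It must therefore end with $q\le\epsilon$. ∎

### A.3 Proof of Theorem 3.7

Define the energy $\mathcal E=\mathcal L(W)+\|P\|_F^2/(2\eta)$. Put $\nu=n/B$ and $\bar{\mathcal E}=C\iota/\delta$. The parameters satisfy
$$\eta M^2G^2\nu\bar{\mathcal E}=c_1,\qquad M\ge C\nu G^2/\gamma^2,\qquad 1\le\gamma\le G,\tag{8}$$
where $c_1$ is a small absolute constant. Call a state $(W,P)$ *regular* if
$$\|W-W^{(0)}\|_F\le R/2,\qquad\mathcal E\le\bar{\mathcal E},\qquad\|P\|_F\le4\eta MG\nu\, q(W).$$

**Lemma A.1.** Run $2M$ steps from a regular state with energy $\mathcal E>0$. Let $(W^+,P^+)$ be the final state and $\mathcal E^+$ its energy. Then $(W^+,P^+)$ satisfies the third regularity condition. Moreover, there is a number $\mathcal D\ge c\eta M^2\gamma^2Q(\mathcal E)^2$ such that
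$$\mathbb E\,\mathcal E^+\le\mathcal E-\mathcal D/4,\qquad \mathbb E\|W^+-W\|_F\le CM\sqrt{\eta\mathcal D}.$$

Divide time into blocks of $2M$ steps. Stop after the first block at whose end either $\mathcal E>\bar{\mathcal E}$ or the sum of the block displacements exceeds $R/2$. Every block up to and including that one starts at a regular state. States of zero energy do not move.

The stopped energy is a nonnegative supermartingale. By (6), it ever exceeds $\bar{\mathcal E}$ with probability at most $\delta/4$.

The lower bound on $\mathcal D$ and the concavity of $\Psi$ give
$$\mathbb E\|W^+-W\|_F\le\frac{C\mathcal D}{\gamma Q(\mathcal E)}\le\frac C\gamma\big(\Psi(\mathcal E)-\mathbb E\Psi(\mathcal E^+)\big).$$
So the expected sum of the displacements is at most $C\bar K\iota/\gamma\le\delta R/8$. This sum exceeds $R/2$ with probability at most $\delta/4$.

Finally, $Q(\mathcal E)^2\ge2\mathcal E/\kappa$ gives $\mathbb E\mathcal E^+\le(1-c\eta M^2\gamma^2/\kappa)\mathcal E$. Run
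$$\frac{C\kappa}{\eta M^2\gamma^2}\log\frac{C\iota}{\epsilon\delta}=\tilde O\Big(\frac{\kappa n^2L}{B\phi^4\delta}\log\frac2\epsilon\Big)$$
blocks. By Markov's inequality, the probability that the process has not stopped and still has $\mathcal E>\epsilon$ is at most $\delta/4$. Add the failure probability of Lemma 4.1, and multiply the number of blocks by $2M$. ∎

## Appendix B. Proof of lemmas in Section 4 and Appendix A

Put $\vartheta=\phi/\sqrt\iota$. Let $W_{L+1}=\sqrt{2k/m}\,V$, whose entries are $N(0,2/m)$. For a given example $i$ and $1\le a<b\le L+1$, define
$$A_{b,a}=W_bD_{b-1,i}W_{b-1}\cdots D_{a+1,i}W_{a+1},\qquad U_{l,i}=(A_{L+1,l}D_{l,i})^\top\in\mathbb R^{m\times k},$$
and set $U_{L+1,i}=I_k$. Then
$$J_i\Delta=\sqrt{\frac m{2k}}\sum_{l=1}^LU_{l,i}^\top\Delta_lh_{l-1,i}.\tag{9}$$

In Section B.1 and Appendix C, unprimed quantities refer to the initialization. Primed quantities refer to any $W'$ with $\sum_l\|W_l'-W_l\|\le\tau$ and any admissible gates. We assume the width condition of Lemma 4.1. "With high probability" means with failure probability at most $\delta/100$, and we intersect fewer than 25 such events.

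**Lemma B.1.** Fix an absolute constant $c_0>0$ and take the constant in $\tau$ small enough. With high probability, the following hold for all examples and layers.

(a) $\|h_{l,i}\|$ and all $k$ singular values of $U_{l,i}$ lie in $[c,C]$. Also $\|A_{b,a}\|\le C\sqrt L$, and the entries of $W_2,\dots,W_{L+1}$ are at most $C$ in absolute value.

(b) $\|h'_{l,i}-h_{l,i}\|\le CL\tau$, $\ \|A'_{b,a}\|\le CL$, and $\|U'_{l,i}-U_{l,i}\|\le c_0\sqrt\vartheta$.

**Lemma B.2.** Let $H=[h_{1,1},\dots,h_{1,n}]$. With high probability, $\sigma_{\min}(H)\ge c\vartheta^{3/2}$, and there is a matrix $\widetilde U=[\widetilde U_1,\dots,\widetilde U_n]\in\mathbb R^{m\times nk}$ with
$$\sigma_{\min}(\widetilde U)\ge c\sqrt\vartheta,\qquad\max_i\|\widetilde U_i-U_{2,i}\|\le C\sqrt{L(n+k+\iota)/m}.$$
These constants do not depend on $c_0$.

### B.1 Proof of Lemma 4.1

Given the hidden layers, $f_i\sim N(0,\|h_{L,i}\|^2I_k/k)$. This gives the bound on the initial outputs. The bound on $J_i$ follows from (9) and Lemma B.1.

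Let $\operatorname{diag}(a)\in\mathbb R^{nk\times n}$ be block diagonal with blocks $a_i$. Its spectral norm is $\max_i\|a_i\|$. Define the second-layer direction
$$\Xi a=\sqrt{2k/m}\;(\widetilde U^+)^\top\operatorname{diag}(a)\,H^+ .$$
Lemma B.2 gives the required Frobenius bound, since $\vartheta^{-2}=\iota/\phi^2$.

Let $I_i\in\mathbb R^{nk\times k}$ be the $i$-th block column of the identity, and let $e_i\in\mathbb R^n$ be the $i$-th basis vector. Write
$$\widetilde U^+U'_{2,i}=I_i+F_i,\qquad H^+h'_{1,i}=e_i+p_i.$$
Then $F_i=\widetilde U^+(U_{2,i}'-\widetilde U_i)$. By Lemmas B.1 and B.2, $\|F_i\|\le1/8$ if $c_0$ is small. Since $\sigma$ is 1-Lipschitz,
$$\|p_i\|\le C\vartheta^{-3/2}\|(W_1'-W_1)x_i\|\le\frac{\|(W_1'-W_1)x_i\|}{8\tau}.$$
By (9),
$$J_i(W')\Xi a-a_i=F_i^\top\operatorname{diag}(a)e_i+(I_i+F_i)^\top\operatorname{diag}(a)p_i .$$
The first term has norm at most $\|a_i\|/8$. The second has norm at most $\frac98\|p_i\|\max_j\|a_j\|$. This proves (5). ∎

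### B.2 Proof of Lemma 4.2

Let $N_*$ be the norm dual to $N$ under the pairing $\frac1n\sum_i\langle u_i,a_i\rangle$. It is $\max_i\|a_i\|$ in Setting I, and it equals $N$ in Setting II. We claim that for $W'\in\mathcal B$,
$$N_*\big((J_i(W')\Xi a-a_i)_i\big)\le N_*(a)/2 .$$
In Setting I this is immediate from (5). In Setting II it follows from (5) and
$$\sum_i\|(W_1'-W_1^{(0)})x_i\|^2\le\zeta R^2\|X\|^2\le\tau^2.$$

Let $q=q(W)$. Choose $a$ with $N_*(a)=1$ and $\frac1n\sum_i\langle u_i(W),a_i\rangle=q$. For $W'$ and $g$ as in the lemma,
$$\langle g,\Xi a\rangle\ge\frac1n\sum_i\langle u_i(W'),a_i\rangle-\frac{N(u(W'))}2\ge\frac{7q}8-\frac{9q}{16}\ge\frac q4 .$$
Since $\|\Xi a\|_F\le\alpha\sqrt n$, we may take $\xi=\Xi a/(\alpha\sqrt n)$. ∎

### B.3 Proof of Lemma 4.3

Let $F$ be a scalar quantity computed by the network. Write $F_t=F(Z_t)$ and $\dot F_t=F_{t+1}-F_t$. Let $e_t(F)$ be $\dot F_t$ minus the back-propagated derivative of $F$ at $Z_t$ in the direction $\Delta_t$. The quantity
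$$[F]=\max_t|\dot F_t|+\sum_t|\dot F_{t+1}-\dot F_t|+\sum_t|e_t(F)|$$
is subadditive in $F$. First-layer pre-activations are linear, so they satisfy $[F]\le\mathcal V$.

*Applying ReLU.* Call $t$ a switch if $\sigma'(F_t)\ne\sigma'(F_{t+1})$. The increments $\dot F_t$ at consecutive switches have opposite signs. Hence $\sum_{\text{switches}}|\dot F_t|\le[F]$.

The increment of $\sigma(F)$ is $\sigma'(F_t)\dot F_t+\chi_t$, where $|\chi_t|\le|\dot F_t|$ and $\chi_t=0$ except at switches. So $e_t(\sigma(F))=\sigma'(F_t)e_t(F)+\chi_t$. The variation of the sequence $\sigma'(F_t)\dot F_t$ is at most
$$\sum_t|\dot F_{t+1}-\dot F_t|+\sum_{\text{switches}}|\dot F_t|.$$
Therefore $[\sigma(F)]\le C[F]$.

*Multiplying by a weight.* Let $F$ be a hidden unit and $w$ one of its outgoing weights. By Lemma B.1, both are bounded by $C$ on $\mathcal B$, and $F$ is $CL^{3/2}$-Lipschitz there. Thus $\sum_t|\dot w_t|\le1$ and $\sum_t|\dot F_t|\le CL^{3/2}$.

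The increment of $wF$ is $w_t\dot F_t+F_t\dot w_t+\dot w_t\dot F_t$. The maxima and variations of these three sequences are at most $C[F]$, $CL^{3/2}\mathcal V$ and $2[F]$ respectively. Also $e_t(wF)=w_te_t(F)+\dot w_t\dot F_t$. Therefore
$$[wF]\le C[F]+CL^{3/2}\mathcal V.$$

Each pre-activation in the next layer is a sum of $m$ such products. Induction over the layers proves the lemma. ∎

### B.4 Proof of Lemma A.1

Index the block by $t=0,\dots,2M$, write $W_t,P_t,g_t$ for its variables, and let $q=q(W_0)$. Regularity and $\mathcal E>0$ imply $q>0$. Norms on weights are Frobenius norms throughout this proof.

**Localization.** By (1), $q\le3\bar{\mathcal E}$. Let $\mathcal N$ be the ball around $W_0$ of radius $r=c_2q/(G\bar{\mathcal E})$, with $c_2$ small. Then $Gr\le1$ and $r\le R/2$, so $\mathcal N\subset\mathcal B$.

Let $\ell_i$ be the loss of example $i$ at $W_0$. Within distance one of $f_i(W_0)$, the gradient of that loss is $C(1+\ell_i)$-Lipschitz in Setting I and 1-Lipschitz in Setting II. So on $\mathcal N$,
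$$N(u-u(W_0))\le C\bar{\mathcal E}Gr\le q/8.$$
In particular, $\mathcal L$ is $2Gq$-Lipschitz on $\mathcal N$. With $\xi$ from Lemma 4.2, a stochastic gradient $g$ at any point of $\mathcal N$ satisfies
$$\|g\|\le\tfrac98G\nu q,\qquad\mathbb E\|g\|\le\tfrac98Gq,\qquad\mathbb E\|g\|^2\le2G^2\nu q^2,\qquad\langle\mathbb Eg,\xi\rangle\ge\gamma q.\tag{10}$$

Put $v=\eta MG\nu q$. By induction, $\|P_t\|\le4v$ throughout the block, and all iterates and look-ahead points lie within distance $12Mv$ of $W_0$. By (8), $12Mv\le r$ if $c_1$ is small. At the end of the block,
$$\|P_{2M}\|\le(4e^{-2}+\tfrac98)v\le4\eta MG\nu\,q(W_{2M}),$$
because $q(W_{2M})\ge7q/8$. This is the third regularity condition.

**Dissipation.** Define
$$\mathcal D=\frac1{\eta M}\sum_{t=0}^{2M-1}\mathbb E\|P_t\|^2 .$$
Let $p_t=\mathbb E\langle P_t,\xi\rangle$ and $b=\eta M\gamma q/4$. By (10), $p_{t+1}\le\beta p_t-4b/M$. While $p_t>-b$, it falls by at least $3b/M$ per step. Once $p_t\le-b$, it stays at most $-b$. So $|p_t|<b$ for at most $2M/3+1\le M$ indices, and
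$$\mathcal D\ge\eta M^2\gamma^2q^2/16.\tag{11}$$

Next, $\beta^t\|P_0\|\le\mathbb E\|P_t\|+2\eta MGq$, and $\beta^t\ge c$ in the block. Squaring and averaging over $t$ gives
$$\|P_0\|^2/\eta\le C\mathcal D+C\eta M^2G^2q^2.$$
The function $Q$ is subadditive, and $Q(x)^2\le2\bar{\mathcal E}x$ for $x\le\bar{\mathcal E}$. With (8), this gives $Q(\mathcal E)^2\le Cq^2+C\bar{\mathcal E}\mathcal D$. Multiply by $\eta M^2\gamma^2$ and use (8) and (11) to obtain $\eta M^2\gamma^2Q(\mathcal E)^2\le C\mathcal D$.

**Displacement.** We have $\mathbb E\|P_{2M}\|\le\mathbb E\|P_{2M-1}\|+2\eta Gq$. Cauchy–Schwarz, (8) and (11) then give
$$\mathbb E\sum_{t=1}^{2M}\|P_t\|\le CM\sqrt{\eta\mathcal D}+2\eta Gq\le CM\sqrt{\eta\mathcal D}.$$

**Energy.** Let $\bar g_t$ be the full-batch gradient at the look-ahead point, and put
$$\varepsilon_t=\mathcal L(W_{t+1})-\mathcal L(W_t)-\langle\bar g_t,\beta P_t\rangle.$$
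Expand $\|P_{t+1}\|^2$, and use $1-\beta^2\ge1/M$ and (10). This gives
$$\mathbb E\mathcal E^+\le\mathcal E-\frac{\mathcal D}2+2\eta MG^2\nu q^2+\mathbb E\sum_t\varepsilon_t.\tag{12}$$

For random look-ahead, (2) gives
$$\mathbb E_{s_t}\langle\bar g_t,\beta P_t\rangle=\mathcal L(W_t+\beta P_t)-\mathcal L(W_t).$$
Since $W_{t+1}=W_t+\beta P_t-\eta g_t$, it follows that $\mathbb E\varepsilon_t\le C\eta G^2q^2$. The last two terms of (12) are then at most $C\eta MG^2\nu q^2$. This is at most $\mathcal D/4$ by (8) and (11).

For the heavy-ball method, apply Lemma 4.3 to $Z_t=W_t$. Here $\mathcal V\le Cv$, since $\|P_{t+1}-P_t\|\le Cv/M$. Write $\beta P_t=P_{t+1}+\eta g_t$, expand each example's loss to second order in its output, and use $\|u_i\|\le2nq$. This gives
$$\sum_t\varepsilon_t\le 2nq\cdot m^{CL}\mathcal V+C\bar{\mathcal E}G^2\sum_t\|P_{t+1}\|^2+\eta\sum_t\|\bar g_t\|\|g_t\|.$$
By (8) and (10), the last two terms are at most $C\eta MG^2\nu q^2$. The last two terms of (12) are therefore at most $m^{C'L}\eta Mq^2$, for an absolute constant $C'$ independent of $M$. By (11) and $\gamma\ge1$, this is at most $\mathcal D/4$ once $M\ge64m^{C'L}$. ∎

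## Appendix C. Proof of technical lemmas in Appendix B

### C.1 Proof of Lemma B.1

We follow the sparse-perturbation method of Allen-Zhu et al. (2019), and give the proof because our first layer moves. Fix an example and drop its index. For a small constant $c_3$, put
$$s=\lfloor c_3m\vartheta/(L^2\iota)\rfloor,\qquad\theta=C\sqrt{s\iota/m}.$$
The width condition gives $k+C\iota\le s\le c_3m/(L\iota)$. Below, $\Pi$ and $\Pi'$ range over coordinate projections of rank at most $s$.

**Initialization.** We show that, with high probability,
$$\|A_{b,a}\|\le C\sqrt L,\qquad\|\Pi A_{b,a}\|,\ \|A_{b,a}\Pi\|\le C,\qquad\|\Pi A_{b,a}\Pi'\|\le\theta.\tag{13}$$

First decouple the gates from the weights, as in Hanin and Nica (2020). Let $\Sigma_l$ be independent uniform diagonal sign matrices. Negating a row of $W_l$ together with the corresponding sign of $\Sigma_l$ preserves $\Sigma_lW_l\Sigma_{l-1}$ and flips that row's gate. Induction over $l$ shows that the matrices $\Sigma_lW_l\Sigma_{l-1}$ and the gates are mutually independent, Gaussian and Bernoulli$(1/2)$ respectively. If some $h_l$ vanishes, which has probability at most $L2^{-m}$, we define the later gates by fair coins. The signs do not change the norms in (13) or the singular values of $U_l$.

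In the decoupled model, applying a weight matrix or its transpose, followed by a gate, multiplies the squared norm of a vector by an independent copy of
$$Z=\frac2m\sum_{j=1}^mb_jg_j^2 ,$$
where the $b_j$ are Bernoulli$(1/2)$ and the $g_j$ are standard Gaussian. The same holds for the forward norms $\|h_l\|^2$.

By Bernstein's inequality, $Z\in[1/2,3/2]$ except with probability $2e^{-cm}$. After clipping $Z$ to this interval, $\log Z$ has mean $O(1/m)$ and is sub-Gaussian with variance proxy $C/m$. Thus a product of at most $L$ copies lies in $[c,C]$ except with probability $Ce^{-cm/L}$.

Fix unit vectors $p,p'$. Outside an event of that probability, $\|A_{b,a}p\|\le C$, $\|A_{b,a}^\top p'\|\le C$ and $\|U_lp\|\in[c,C]$. Conditioning on all factors except $W_b$ also gives $|p'^\top A_{b,a}p|\le Ct/\sqrt m$, outside a further event of probability $2e^{-t^2}$.

The $s$-sparse unit vectors have a net of constant mesh and size $e^{Cs\iota}$. A union bound gives the sparse estimates in (13), and hence the bound on the entries. A net in $\mathbb R^k$ bounds the singular values of $U_l$. For the first estimate in (13), split the columns into $O(L)$ fixed blocks of size at most $cm/L$. A net shows that each block has norm at most $C$. A union bound over examples and layers completes (a).

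Given $h_{l-1}$, the entries of $z_l$ are independent centered Gaussians of variance at least $c/m$. By Chernoff's bound, with high probability, for all examples and layers,
$$\#\{j:|(z_l)_j|\le cs\,m^{-3/2}\}\le s/2.\tag{14}$$

**Perturbed products.** Let $\hat D_l=D_l+E_l$ be any diagonal matrices with entries in $[0,1]$ such that each $E_l$ has at most $s$ nonzero entries. Let $\hat A$ denote the products formed from $(W,\hat D)$, and $\hat A'$ those formed from $(W',\hat D)$. Telescoping gives
$$\hat A_{b,a}=A_{b,a}+\sum_{a<l<b}A_{b,l}E_l\hat A_{l,a}.$$
So $\omega=\max_{\Pi,a,b}\|\Pi\hat A_{b,a}\|$ satisfies $\omega\le C+L\theta\omega$. Since $L\theta\le1/2$, we obtain
$$\omega\le C,\qquad\|\hat A_{b,a}\|\le CL,\qquad\|\Pi(\hat A_{b,a}-A_{b,a})\|\le CL\theta.$$

With $\Delta_l=W_l'-W_l$ and $\Delta_{L+1}=0$, a second telescoping gives
$$\hat A'_{b,a}-\hat A_{b,a}=\sum_{a<l\le b}(\hat A_{b,l}\hat D_l)\,\Delta_l\,(\hat D_{l-1}\hat A'_{l-1,a}).$$
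Here the first bracket is the identity when $l=b$, and the second is the identity when $l=a+1$. Since $L\tau$ is small, it follows that
$$\|\hat A'_{b,a}\|\le CL,\qquad\|\Pi(\hat A'_{b,a}-A_{b,a})\|\le CL(\theta+\tau).\tag{15}$$

**Forward pass.** We show by induction on $b$ that at most $s$ indices $j$ satisfy $(z_b)_j(z_b')_j\le0$. Suppose this holds for all $l<b$. Then $h_l'-h_l=\hat D_l(z_l'-z_l)$ for matrices $\hat D_l$ of the above kind. Therefore
$$z_b'-z_b=\Delta_bh_{b-1}+\sum_{l<b}\hat A'_{b,l}\hat D_l\Delta_lh_{l-1},$$
which has norm at most $CL\tau$. By (14), the number of indices in question is at most
$$s/2+CL^2\tau^2m^3/s^2.$$
This is at most $s$, because $L\tau\le c(s/m)^{3/2}$.

Consequently, (15) applies to all admissible gates at $W'$. The matrix $A_{L+1,l}$ has only $k\le s$ rows, so
$$\|U_l'-U_l\|\le\|A'_{L+1,l}-A_{L+1,l}\|+\|A_{L+1,l}(D_l'-D_l)\|\le CL(\theta+\tau).$$
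Choose $c_3$, and then the constant in $\tau$, small enough that this is at most $c_0\sqrt\vartheta$. ∎

### C.2 Proof of Lemma B.2

**Population Gram matrices.** Let $p_1,\dots,p_n$ be unit vectors with $|\langle p_i,p_j\rangle|\le1-\phi^2/8$ for $i\neq j$, and let $g$ be standard Gaussian. Then
$$\big[\mathbb E\,\sigma'(g^\top p_i)\sigma'(g^\top p_j)\big]_{ij}\succeq c\vartheta I,\qquad\big[\mathbb E\,\sigma(g^\top p_i)\sigma(g^\top p_j)\big]_{ij}\succeq c\vartheta^3I.\tag{16}$$
These estimates are known; see Becchetti et al. (2026), who attribute the first to Song. We recall the argument.

As functions of $t=\langle p_i,p_j\rangle$, the entries are $\frac14+\frac{\arcsin t}{2\pi}$ and its antiderivative with value $\frac1{2\pi}$ at zero. All Taylor coefficients are nonnegative. They have order $r^{-3/2}$ in odd degrees $r$ for the first function, and order $r^{-5/2}$ in even degrees for the second. Every matrix $[\langle p_i,p_j\rangle^r]$ is positive semidefinite. For $r\ge C\iota/\phi^2$ it dominates $I/2$, by Gershgorin's theorem. Summing over these $r$ gives (16).

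**Sampling.** We use the matrix Chernoff bound (Tropp, 2012). It states that if independent positive semidefinite $p\times p$ matrices have norm at most $b$, and their sum has expectation at least $\mu I$, then the sum dominates $\mu I/2$ except with probability $pe^{-\mu/(8b)}$.

Let $X_1,\dots,X_m\in\mathbb R^p$ be independent, with $p\le m$. Suppose each coordinate is bounded in absolute value by a centered Gaussian of variance at most $C/m$. Replace $X_j$ by zero if some squared coordinate exceeds $C'\iota/m$. For large $C'$, Cauchy–Schwarz and the Gaussian tail bound show that this changes $\sum_j\mathbb EX_jX_j^\top$ by at most $1/m$. So, with high probability,
$$\sum_j\mathbb EX_jX_j^\top\succeq\mu I\ \text{ and }\ m\ge Cp\iota^2/\mu\quad\Longrightarrow\quad\sum_jX_jX_j^\top\succeq\mu I/4.\tag{17}$$

**Forward vectors and gates.** Applying (16) and (17) to the rows of $H$ gives $\sigma_{\min}(H)^2\ge c\vartheta^3$.

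As a function of $\langle x_i,x_j\rangle$, the expectation $\mathbb E\langle h_{1,i},h_{1,j}\rangle$ is increasing, equals $1$ at $1$, and has slope at least $1/2$ on $[0,1]$. It is therefore at most $1-\phi^2/4$ for $i\ne j$. By Bernstein's inequality, all these inner products, including those with $i=j$, are within $C\sqrt{\iota/m}$ of their means with high probability. So the normalized vectors $h_{1,i}$ have pairwise inner products in $[0,1-\phi^2/8]$.

Let $S\in\{0,1\}^{m\times n}$ have entries $S_{ji}=(D_{2,i})_{jj}$. Given $W_1$, its rows are independent and have squared norm at most $n$. By (16) and matrix Chernoff, $\sigma_{\min}(S)^2\ge cm\vartheta$ with high probability.

**Backward vectors.** We use Gaussian conditioning, as in Bolthausen (2014). Let $\Pi_0$ be the orthogonal projection onto the span of $h_{2,1},\dots,h_{2,n}$. Let $\Gamma$ be an independent copy of $W_3$, and define
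$$\widetilde W=W_3(I-\Pi_0)+\Gamma\Pi_0,\qquad\widetilde U_i=D_{2,i}\widetilde W^\top U_{3,i}.$$

Condition on $W_3\Pi_0$ and on all layers other than the third. This fixes $S$ and every $U_{3,i}$, while $\widetilde W$ has independent $N(0,2/m)$ entries. The rows of $\widetilde U$ are then independent Gaussian vectors whose coordinates have variance at most $C/m$. For $a\in(\mathbb R^k)^n$,
$$\mathbb E\|\widetilde Ua\|^2=\frac2m\sum_{j=1}^m\Big\|\sum_iS_{ji}U_{3,i}a_i\Big\|^2\ge\frac{2\sigma_{\min}(S)^2}m\sum_i\|U_{3,i}a_i\|^2\ge c\vartheta\sum_i\|a_i\|^2 .$$
Now (17) with $p=nk$ gives $\sigma_{\min}(\widetilde U)\ge c\sqrt\vartheta$.

Finally, $U_{2,i}=D_{2,i}W_3^\top U_{3,i}$, so
$$\|\widetilde U_i-U_{2,i}\|\le\|U_{3,i}^\top\Gamma\Pi_0\|+\|A_{L+1,2}\Pi_0\|.$$
In the first term, the Gaussian matrix $\Gamma$ is independent of the other two factors. These have rank at most $k$ and $n$, and norm at most $C$. The second term is the norm of the $k\times m$ Gaussian matrix $W_{L+1}$ times an independent matrix of rank at most $n$ and norm at most $C\sqrt L$. By the standard bound on the norm of a $k\times n$ Gaussian matrix, both terms are at most $C\sqrt{L(n+k+\iota)/m}$ for all $i$, with high probability. ∎
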